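\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand\rT{\mathrm{T}}
\newcommand\cI{\mathcal{I}}
\newcommand\cT{\mathcal{T}}
\newcommand\R{\mathbb{R}}
\newcommand\tn[1]{|\!|\!| #1 |\!|\!|}

\title{An elementary proof of the condition number estimate for two-level overlapping Schwarz preconditioners with universal coarse spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Park's condition number bound $C(1+(H/\delta)^{2m-1})$ for two-level additive Schwarz preconditioners with universal coarse spaces for $2m$th-order elliptic problems, where $H$ is the coarse mesh size and $\delta$ is the overlap.
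The order and the dimension are arbitrary, and the hypotheses are the original ones: quasi-uniform meshes and three assumptions on the discretization, the local spaces, and the coarse prolongation.
The coarse component of the stable decomposition is assembled from ordinary Taylor polynomials, whose centers are selected by one change of variables.
This replaces both the Bramble--Hilbert lemma and the higher-order Friedrichs inequality of the original proof.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
Elliptic equations of order $2m$ describe diffusion~($m=1$), the bending of plates~($m=2$), and several phenomena in materials science~($m=3$).
Their finite element discretizations are severely ill-conditioned on fine meshes, and two-level overlapping Schwarz preconditioners are a standard remedy~\cite{TW:2005}.

Let $H$ be the size of the subdomains and $\delta$ their overlap.
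For $m=1$, Dryja and Widlund~\cite{DW:1994} obtained a condition number of order $1+H/\delta$.
For $m=2$, conforming elements were studied in~\cite{Zhang:1996}, and bounds of order $1+(H/\delta)^3$ were proved for nonconforming elements~\cite{Brenner:1996} and for interior penalty methods~\cite{BW:2005}.
The exponents $1$ and $3$ are sharp for small overlap~\cite{Brenner:2000}.
Building on his work on fourth-order variational inequalities~\cite{Park:2023}, Park~\cite{Park:2024} introduced a partition of unity coarse space that is available for every $m$ and does not depend on the fine discretization.
Under three assumptions, which we recall below, he proved the bound of order $1+(H/\delta)^{2m-1}$~\cite[Theorem~5.2]{Park:2024}.

The analytic work in that proof, which is the only one we know, is the approximation of $H_0^m$-functions from the coarse space.
On interior vertex patches it invokes the Bramble--Hilbert lemma.
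On boundary patches it invokes a Friedrichs inequality for $H^m$-functions.
The latter is derived in~\cite[Appendix~A]{Park:2024} from a vanishing lemma for polynomials, the trace theorem, a theorem on quotients of Sobolev spaces, and the open mapping theorem.

In this paper, we prove the same theorem under the same hypotheses without any of these tools.
On every patch, we approximate a function $v \in C_c^\infty(\Omega)$ by its Taylor polynomial at a single point.
A change of variables shows that \emph{every} nearby piece of a hyperplane, of measure comparable to $H^{d-1}$, contains a suitable point.
Near the boundary we may therefore expand at a point of $\partial\Omega$.
There the Taylor polynomial is zero, so the boundary condition needs no estimate of its own.

Several ideas that we use come from earlier work.
Constructive proofs of the Bramble--Hilbert lemma were given in~\cite{DS:1980,Verfurth:1999}, the first by averaging Taylor polynomials over a ball.
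Closest to our argument is that of Karakashian~\cite[Theorem~1]{Karakashian:2026}, adapted from~\cite{BJK:1990}, which also takes one Taylor polynomial at a well-chosen center.
That center is found by the Hardy--Littlewood maximal theorem in a set of positive volume, so the argument does not place it on $\partial\Omega$.
The use of boundary facets to preserve boundary conditions is due to Scott and Zhang~\cite{SZ:1990}; see~\cite{GS:2002} for $C^1$ elements.
Our selection of the center adapts the classical proof of Hardy's inequality by Minkowski's inequality.
As in~\cite{Park:2024}, we glue local polynomials by the partition of unity method~\cite{MB:1996} and pass to the discrete problem through an enriching operator~\cite{Brenner:1996}.

Sections~\ref{Sec:Model} to~\ref{Sec:2L} recall the discrete problem, the preconditioner, and the hypotheses of~\cite{Park:2024}.
The proof occupies Section~\ref{Sec:Convergence}, and Section~\ref{Sec:Conclusion} contains closing comments.

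\section{$2m$th-order elliptic problems}
\label{Sec:Model}
In this section, we fix the notation and state the hypothesis on the discretization.

Let $d$ and $m$ be positive integers, and let $\Omega$ be a bounded polyhedral domain in $\R^d$.
We write $|\nabla^j v|$ for the Euclidean norm of the tensor of $j$th derivatives of $v$, and $|v|_{H^j(D)}$ for its $L^2(D)$-norm, including the case $j=0$.
The space $H_0^m(\Omega)$ is the closure of $C_c^\infty(\Omega)$ in $H^m(\Omega)$.
For $f \in L^2(\Omega)$, the model problem is to find $u \in H_0^m(\Omega)$ with $(-\Delta)^m u = f$.
The relation $X \lesssim Y$ means $X \leq CY$ with $C$ independent of the functions involved and of the parameters $h$, $H$, and $\delta$, and $X \approx Y$ means $X \lesssim Y \lesssim X$.

\subsection{Finite element discretizations}
Let $\cT_h$ be a quasi-uniform mesh of $\Omega$ with largest element diameter $h$.
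Let $S_h \subset L^2(\Omega)$ be a finite element space on $\cT_h$ with a symmetric bilinear form $a_h(\cdot,\cdot)$.
The discrete solution $u_h \in S_h$ is defined by
\begin{equation}
\label{model_FEM}
a_h(u_h,v) = \int_\Omega f v \,dx \quad \forall v \in S_h.
\end{equation}
We abbreviate the broken seminorms by $|v|_{j,h} = \big( \sum_{T \in \cT_h} |v|_{H^j(T)}^2 \big)^{1/2}$.
The first hypothesis is~\cite[Assumption~2.1]{Park:2024}.

\begin{assumption}
\label{Ass:FEM}
The space $S_h + H_0^m(\Omega)$ carries a norm $\|\cdot\|_h$ with $a_h(u,u) \approx \|u\|_h^2$ for $u \in S_h$.
Moreover, some enriching operator $E_h$ from $S_h$ into a finite element subspace of $H_0^m(\Omega)$ satisfies
\begin{equation}
\label{E_h}
\sum_{j=0}^{m-1} h^{j-m} |u - E_h u|_{j,h} + |E_h u|_{H^m(\Omega)} \lesssim \|u\|_h, \quad u \in S_h.
\end{equation}
\end{assumption}

\section{Overlapping Schwarz preconditioners}
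\label{Sec:Schwarz}
In this section, we recall how a stable decomposition bounds the condition number.
The argument is classical~\cite[Chapter~2]{TW:2005}, and we include it to keep the paper self-contained.

We identify finite element functions with their coefficient vectors and let $A$ be the stiffness matrix of~\eqref{model_FEM}.
Given finite-dimensional spaces $V_0, \dots, V_N$ and prolongations $R_k^\rT \colon V_k \to S_h$, the two-level additive Schwarz preconditioner is
\begin{equation}
\label{preconditioner}
M^{-1} = \sum_{k=0}^N R_k^\rT A_k^{-1} R_k, \qquad A_k = R_k A R_k^\rT.
\end{equation}
A \emph{coloring} of $V_1, \dots, V_N$ assigns colors to these spaces so that $R_k^\rT V_k$ and $R_l^\rT V_l$ are $a_h$-orthogonal whenever $k \neq l$ have the same color~\cite[Section~2.5.1]{TW:2005}.

\begin{lemma}
\label{Lem:ASM}
Let $a_h(\cdot,\cdot)$ be positive definite, and let $V_1, \dots, V_N$ have a coloring with $N_c$ colors.
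If every $u \in S_h$ can be written as $u = \sum_{k=0}^N R_k^\rT u_k$ with $u_k \in V_k$ and
\[
\sum_{k=0}^N a_h(R_k^\rT u_k, R_k^\rT u_k) \leq C_0^2 \, a_h(u,u),
\]
then $\kappa(M^{-1}A) \leq (N_c+1) C_0^2$.
\end{lemma}
\begin{proof}
We have $M^{-1}A = \sum_{k=0}^N P_k$, where $P_k$ is the $a_h$-orthogonal projection onto $R_k^\rT V_k$.
The projections of one color add up to an orthogonal projection, so $\lambda_{\max}(M^{-1}A) \leq N_c+1$.
The Cauchy--Schwarz inequality gives
\[
a_h(u,u) = \sum_{k=0}^N a_h(P_k u, R_k^\rT u_k) \leq a_h(M^{-1}Au,u)^{1/2} \, C_0 \, a_h(u,u)^{1/2},
\]
so $\lambda_{\min}(M^{-1}A) \geq C_0^{-2}$.
\end{proof}

\section{Two-level domain decomposition}
\label{Sec:2L}
In this section, we specify the spaces in~\eqref{preconditioner}, following~\cite[Section~4]{Park:2024}.

Let $\cT_h$ refine a quasi-uniform coarse mesh $\cT_H$ with largest element diameter $H \geq h$ and vertices $\{x^i\}_{i \in \cI_H}$.
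As usual, quasi-uniformity includes shape regularity.
Thus each coarse element has volume $\gtrsim H^d$ and boundedly many vertices, and $\partial\Omega$ is a union of closed flat facets of coarse elements, each of $(d-1)$-dimensional measure $\gtrsim H^{d-1}$.
For $d=1$, a facet or a hyperplane is a point and has measure $1$.

Let $B_i \subset \R^d$ be the closed ball of radius $2H$ about $x^i$, and let $\chi_{B_i}$ be its indicator function.
A ball of radius $3H$ contains boundedly many coarse elements, and hence
\begin{equation}
\label{overlap}
\sum_{i \in \cI_H} \chi_{B_i} \lesssim 1 \quad \text{on } \R^d.
\end{equation}

\subsection{Local spaces}
Cover $\Omega$ by subdomains $\Omega_1, \dots, \Omega_N$ that are unions of fine elements, with diameters $\approx H$ and overlap parameter $\delta > 0$.
For $1 \leq k \leq N$, let $V_k = S_h(\Omega_k)$ be the counterpart of $S_h$ on $\Omega_k$, and let $R_k^\rT$ be the natural extension to $S_h$.
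The second hypothesis is~\cite[Assumption~4.1]{Park:2024}.

\begin{assumption}
\label{Ass:local}
The spaces $V_1, \dots, V_N$ have a coloring with $N_c \lesssim 1$ colors.
Moreover, every $w \in S_h$ can be written as $w = \sum_{k=1}^N R_k^\rT w_k$ with $w_k \in V_k$ and
\begin{equation}
\label{local}
\sum_{k=1}^N \|R_k^\rT w_k\|_h^2
\lesssim \|w\|_h^2 + \sum_{j=1}^{m-1} \frac{|w|_{j,h}^2}{\delta^{2(m-j)}}
+ \frac{\|E_h w\|_{L^2(\Omega)}^2}{H \delta^{2m-1}}
+ \left( \frac{H}{\delta} \right)^{2m-1} |E_h w|_{H^m(\Omega)}^2.
\end{equation}
\end{assumption}

\subsection{Coarse space}
Let $\omega_i \subset \Omega$ be the patch formed by the coarse elements that touch $x^i$.
Let the functions $\phi_i \in W^{m,\infty}(\Omega)$, which may change sign, satisfy
\begin{equation}
\label{pou}
\phi_i = 0 \ \text{ on } \Omega \setminus \omega_i, \qquad
\sum_{i \in \cI_H} \phi_i = 1 \ \text{ on } \Omega, \qquad
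|\phi_i|_{W^{j,\infty}(\omega_i)} \lesssim H^{-j} \ \text{ for } 1 \leq j \leq m.
\end{equation}
With $\mathbb{P}_{m-1}$ denoting the polynomials of degree at most $m-1$, the universal coarse space is
\begin{equation}
\label{V_0}
V_0 = H_0^m(\Omega) \cap \sum_{i \in \cI_H} \phi_i \, \mathbb{P}_{m-1}.
\end{equation}
The third hypothesis is~\cite[Assumption~4.5]{Park:2024}.

\begin{assumption}
\label{Ass:coarse}
For every $v \in V_0$, the prolongation $R_0^\rT \colon V_0 \to S_h$ obeys
\begin{equation}
\label{R_0}
\sum_{j=0}^{m-1} H^{j-m} |v - R_0^\rT v|_{j,h} + \|R_0^\rT v\|_h \lesssim |v|_{H^m(\Omega)}.
\end{equation}
\end{assumption}

Constructions of the $\phi_i$, and finite elements that satisfy the three assumptions, are given in~\cite[Sections~6 and~7]{Park:2024}.
They play no role in the proof of the theorem, either there or here.

\section{Convergence analysis}
\label{Sec:Convergence}
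In this section, we prove the condition number estimate.
A Taylor remainder is controlled by the mean of $|\nabla^m v|$ along a segment issuing from the center of the expansion.
The first lemma finds, on a prescribed piece of a hyperplane, a center for which such means are bounded in $L^2$.

\begin{lemma}
\label{Lem:center}
Let $B \subset \R^d$ be a closed ball of diameter $D$, and let $F \subset B$ be a closed subset of a hyperplane with $(d-1)$-dimensional measure $|F| > 0$.
For a continuous function $g \geq 0$ on $B$, set
\[
G_y(x) = \int_0^1 g(y + t(x-y)) \,dt, \quad x \in B, \ y \in F.
\]
Then there is a point $y \in F$ such that
\[
\|G_y\|_{L^2(B)}^2 \leq \frac{4 (2D)^{d-1}}{|F|} \|g\|_{L^2(B)}^2.
\]
\end{lemma}
\begin{proof}
Extend $g$ by zero, and choose Cartesian coordinates in which $F \subset \R^{d-1} \times \{0\}$.
Write $y = (y',0)$ and $x - y = (z',z_d)$, so that $z' \in [-D,D]^{d-1}$.
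For $0 < t \leq 1$,
\begin{align*}
\int_F \int_B g(y + t(x-y))^2 \,dx \,dy
&\leq \int_{[-D,D]^{d-1}} \left( \int_{\R} \int_{\R^{d-1}} g(y' + tz', tz_d)^2 \,dy' \,dz_d \right) dz' \\
&= \frac{(2D)^{d-1}}{t} \|g\|_{L^2(B)}^2.
\end{align*}
Since $\int_0^1 t^{-1/2} \,dt = 2$, Minkowski's integral inequality in $L^2(F \times B)$ yields
\[
\int_F \|G_y\|_{L^2(B)}^2 \,dy \leq 4 (2D)^{d-1} \|g\|_{L^2(B)}^2.
\]
Take a point $y$ at which the integrand does not exceed its mean over $F$.
\end{proof}

We now deduce the approximation property of $V_0$, which takes the place of~\cite[Lemma~5.1]{Park:2024}.

\begin{lemma}
\label{Lem:coarse}
The coarse space defined by~\eqref{pou} and~\eqref{V_0} satisfies
\begin{equation}
\label{approximation}
\min_{v_0 \in V_0} \sum_{j=0}^m H^{j-m} |v - v_0|_{H^j(\Omega)} \lesssim |v|_{H^m(\Omega)}, \quad v \in H_0^m(\Omega).
\end{equation}
\end{lemma}
\begin{proof}
The minimum exists because $V_0$ is finite-dimensional.
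Both sides are continuous in $v$, so we may assume that $v \in C_c^\infty(\Omega)$.
Extend $v$ by zero to $\R^d$ and put $g = |\nabla^m v|$.

If $\overline{\omega}_i$ meets $\partial\Omega$, let $F_i \subset \partial\Omega$ be a coarse facet that meets $\overline{\omega}_i$.
Otherwise, let $F_i$ be the section of $B_i$ by any hyperplane through $x^i$.
Then $F_i \subset B_i$ and $|F_i| \gtrsim H^{d-1}$, so Lemma~\ref{Lem:center} gives $y_i \in F_i$ with $\|G_{y_i}\|_{L^2(B_i)} \lesssim \|g\|_{L^2(B_i)}$.
Let $p_i \in \mathbb{P}_{m-1}$ be the Taylor polynomial of $v$ of order $m-1$ at $y_i$, and set
\[
v_0 = \sum_{i \in \cI_H} \phi_i p_i.
\]
If $\overline{\omega}_i$ meets $\partial\Omega$, then $v$ vanishes near $y_i \in \partial\Omega$, and so $p_i = 0$.
Hence $v_0 \in W^{m,\infty}(\Omega)$ has compact support in $\Omega$, which shows that $v_0 \in V_0$.

For $x \in B_i$ and $0 \leq l < m$, Taylor's formula reads
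\[
\nabla^l (v - p_i)(x) = \int_0^1 \frac{(1-t)^{m-l-1}}{(m-l-1)!} \, \frac{d^{m-l}}{dt^{m-l}} \Big[ (\nabla^l v)(y_i + t(x - y_i)) \Big] \,dt.
\]
Thus $|\nabla^l (v - p_i)| \leq (4H)^{m-l} G_{y_i}$ on $B_i$.
Since also $|\nabla^m (v - p_i)| = g$, the choice of $y_i$ gives
\begin{equation}
\label{Taylor}
|v - p_i|_{H^l(B_i)} \lesssim H^{m-l} \|g\|_{L^2(B_i)}, \quad 0 \leq l \leq m, \ i \in \cI_H.
\end{equation}

By~\eqref{pou}, we have $v - v_0 = \sum_i \phi_i (v - p_i)$, and the Leibniz rule yields, for $0 \leq j \leq m$,
\begin{equation}
\label{Leibniz}
|\nabla^j (v - v_0)| \lesssim \sum_{i \in \cI_H} \chi_{B_i} \sum_{l=0}^j H^{l-j} |\nabla^l (v - p_i)| \quad \text{a.e.\ in } \Omega.
\end{equation}
As~\eqref{pou} bounds only the derivatives of $\phi_i$, we check the terms $\phi_i \nabla^j (v - p_i)$.
If $\overline{\omega}_i \subset \Omega$, then $|\phi_i| \lesssim 1$, because the zero extension of $\phi_i$ has Lipschitz constant $\lesssim H^{-1}$ and vanishes outside $B_i$.
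The remaining terms share the factor $\nabla^j (v - p_i) = \nabla^j v$, and their coefficients add up to $1 - \sum_{\overline{\omega}_i \subset \Omega} \phi_i$, which is bounded by~\eqref{overlap}.

Squaring and integrating~\eqref{Leibniz}, we conclude that
\begin{align*}
H^{2(j-m)} |v - v_0|_{H^j(\Omega)}^2
&\stackrel{\eqref{overlap}}{\lesssim} \sum_{i \in \cI_H} \sum_{l=0}^j H^{2(l-m)} |v - p_i|_{H^l(B_i)}^2 \\
&\stackrel{\eqref{Taylor}}{\lesssim} \sum_{i \in \cI_H} \|g\|_{L^2(B_i)}^2
\stackrel{\eqref{overlap}}{\lesssim} |v|_{H^m(\Omega)}^2. \qedhere
\end{align*}
\end{proof}

The main result, \cite[Theorem~5.2]{Park:2024}, now follows from the triangle inequality.

\begin{theorem}
\label{Thm:kappa}
Let $M^{-1}$ be the preconditioner~\eqref{preconditioner} built from the meshes and spaces of Section~\ref{Sec:2L}.
Under Assumptions~\ref{Ass:FEM}, \ref{Ass:local}, and~\ref{Ass:coarse},
\[
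\kappa(M^{-1}A) \lesssim 1 + \left( \frac{H}{\delta} \right)^{2m-1}.
\]
\end{theorem}
\begin{proof}
Put $\tn{v} = \sum_{j=0}^{m-1} H^{j-m} |v|_{j,h}$.
Given $u \in S_h$, let $u_0 \in V_0$ attain the minimum in~\eqref{approximation} for $v = E_h u$.
Since $h \leq H$, the estimates~\eqref{E_h}, \eqref{approximation}, and~\eqref{R_0} give, in turn,
\begin{align}
\tn{u - E_h u} + |E_h u|_{H^m(\Omega)} &\lesssim \|u\|_h, \label{chain} \\
\tn{E_h u - u_0} + |u_0|_{H^m(\Omega)} &\lesssim |E_h u|_{H^m(\Omega)}, \notag \\
\tn{u_0 - R_0^\rT u_0} + \|R_0^\rT u_0\|_h &\lesssim |u_0|_{H^m(\Omega)}. \notag
\end{align}
Each left-hand side is therefore $\lesssim \|u\|_h$, and the three differences add up to $w = u - R_0^\rT u_0 \in S_h$.
Hence
\[
\|R_0^\rT u_0\|_h + \|w\|_h + \tn{w} \lesssim \|u\|_h.
\]
Applying~\eqref{chain} to $w$, we also get
\[
H^{-m} \|E_h w\|_{L^2(\Omega)} + |E_h w|_{H^m(\Omega)}
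\leq \tn{w} + \tn{w - E_h w} + |E_h w|_{H^m(\Omega)} \lesssim \|u\|_h.
\]
By the last two displays, each term on the right of~\eqref{local} is $\lesssim (H/\delta)^s \|u\|_h^2$ for some $0 \leq s \leq 2m-1$.
So Assumption~\ref{Ass:local} provides a decomposition $u = R_0^\rT u_0 + \sum_{k=1}^N R_k^\rT w_k$ with
\[
\|R_0^\rT u_0\|_h^2 + \sum_{k=1}^N \|R_k^\rT w_k\|_h^2 \lesssim \left( 1 + \left( \frac{H}{\delta} \right)^{2m-1} \right) \|u\|_h^2.
\]
Since $a_h(v,v) \approx \|v\|_h^2$ on $S_h$ and $N_c \lesssim 1$, Lemma~\ref{Lem:ASM} gives the assertion.
\end{proof}

\begin{remark}
\label{Rem:constants}
The local estimate~\eqref{Taylor} is proved on a ball with an explicit constant, so no constant that depends on the shape of a patch $\omega_i$ has to be controlled over the family of meshes.
The constant in~\eqref{approximation} can be computed from $d$, $m$, the constants in~\eqref{overlap} and~\eqref{pou}, and a lower bound for $|F|/H^{d-1}$ over the coarse boundary facets $F$.
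\end{remark}

\section{Conclusion}
\label{Sec:Conclusion}
We have reproved the condition number estimate of~\cite{Park:2024}, under its original hypotheses, for all $m$ and $d$.
Apart from Taylor's formula and the Leibniz rule, the analysis of the coarse space rests on Lemma~\ref{Lem:center}, which involves no derivatives, does not depend on $m$, and serves interior and boundary patches alike.
Verifying the three assumptions for a particular finite element remains a separate task, which we have not revisited.
It would be interesting to know whether a similar selection of centers is useful for problems with heterogeneous coefficients.

\end{document}
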